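# On the Cost of Fixed Parameter-Space Outliers in High Dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of an $s$-sparse coefficient vector in a $p$-dimensional generalized linear model (GLM) when $k$ of the $n$ natural parameters are shifted by unknown amounts of any size. The shifts do not depend on the covariates. The covariates are Gaussian with unknown, well-conditioned covariance, and the coefficient norm is bounded above and below. We show that the cost of these outliers depends on *whether the response takes two values or more than two*. Let $k/n$ be bounded away from one. For every log-concave family with at least three outcomes that meets a growth condition, the minimax $\ell_2$ error has the *clean-data* order $\sqrt{s\log(2p/s)/n}$. For logistic regression it has an additional term of exact order $k/(n\log(2+k^2/n))$. When $k$ is proportional to $n$, no non-binary exponential family with natural parameter space $\mathbb R$ is this slow. All our estimators run in polynomial time and do not need to know $k$.

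## 1 Introduction

An outlier in a regression problem can be described by giving its observation an extra parameter. Yang *et al.* [2013] pointed out that in a GLM this parameter has two possible homes: it can be added to the response, or to the natural parameter. The second choice, the *parameter-space* model, has a convex likelihood. With Gaussian covariates, they bounded the error of an $\ell_1$ penalized estimator by $(\sqrt{s\log p}+\sqrt{k\log n})/n^{1/2-o(1)}$. Their proof needs the whole vector of shifts to have bounded Euclidean norm, which excludes gross errors, and this led them to turn to the other model. We ask what the parameter-space model itself permits. How large and how numerous can the shifts be, and what do they cost?

**Existing Research: Outliers in Regression.** Case-specific shifts were also studied by She and Owen [2011], Lee *et al.* [2012] and Tibshirani and Manning [2014]. Bounds for arbitrary response corruption apply to such shifts, both in linear regression [Dalalyan and Thompson, 2019] and in Poisson and binomial regression [Awasthi *et al.*, 2022]. These bounds do not vanish when $k/n$ is constant. In *linear* regression more is possible. Contamination at random positions allows a logarithmic rate [Diakonikolas *et al.*, 2026a], and outliers independent of the covariates allow the parametric rate [Bhatia *et al.*, 2017; d'Orsi *et al.*, 2021]. Diakonikolas *et al.* [2023] treat such oblivious errors in GLMs when they are added *outside* the link. A shift *inside* the link changes the shape of the regression function, and so can imitate a change in the norm of the coefficients.

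**Existing Research: Unobserved Heterogeneity.** This effect is familiar from work on omitted covariates [Gail *et al.*, 1984]. Poisson slopes escape it under moment conditions on the heterogeneity [Gourieroux *et al.*, 1984]. In logistic regression, a suitable continuous random intercept exactly rescales the slopes [Wang and Louis, 2003]. One can fit the intercept distribution nonparametrically [Heckman and Singer, 1984; Follmann and Lambert, 1989], but in many semiparametric mixtures the root-$n$ rate is unattainable [Ishwaran, 1999]. Sparse shifts are well understood in location models [Cai and Jin, 2010; Comminges *et al.*, 2021; Kotekal and Gao, 2025; Diakonikolas *et al.*, 2026b]. We know of no minimax rates for fixed sparse shifts inside a nonlinear link.

We keep the Gaussian design of Yang *et al.* [2013], treat the shifts as fixed parameters, and assume that the coefficient norm is bounded above and below. In this setting our contributions are the following.

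1. With *three or more outcomes*, any fixed fraction of outliers below one leaves the minimax rate unchanged. This holds for all log-concave families that meet a growth condition. The proof builds an estimating equation that is unaffected by shifts from the *complex zeros of the partition function*.
2. For *logistic regression*, with $k/n$ bounded away from one, we prove matching upper and lower bounds. The outliers cost $k/(n\log(2+k^2/n))$. If $n\ge s\log(2p/s)\log^4 n$, we obtain the rate for every $k<n$, and consistency is possible exactly when $n-k\gg n/\log n$.
3. For *every* exponential family with natural parameter space $\mathbb R$ and at least three outcomes, a fixed fraction of outliers adds at most $O(e^{-c\sqrt{\log n}})$. This is below every power of $1/\log n$, so the binary case is strictly the hardest.

## 2 Problem Statement and Setup

Let $\nu$ be a known measure on $\mathbb R$, not concentrated at a point. Assume that its partition function $Z(\eta)=e^{A(\eta)}=\int e^{\eta y}\nu(dy)$ is finite for all real $\eta$. Then $Z$ extends to an entire function. Put $P_\eta(dy)=e^{\eta y}\nu(dy)/Z(\eta)$, with expectation $\mathbb E_\eta$. We observe independent pairs

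$$x_i\sim N(0,\Sigma),\qquad y_i\mid x_i\sim P_{\langle\theta^\star,x_i\rangle+e_i^\star},\qquad i=1,\dots,n. \tag{1}$$

The vector $e^\star\in\mathbb R^n$ is fixed and unknown, with $\|e^\star\|_0\le k<n$. Its entries are unrestricted. We have absorbed into $e^\star$ the factor $\sqrt n$ used by Yang *et al.* [2013].

**Examples.** Linear regression has $A(\eta)=\eta^2/2$, Poisson regression has $A(\eta)=e^\eta$, and binomial regression with $N$ trials has $A(\eta)=N\log(1+e^\eta)$. Logistic regression is the case $N=1$, where $P_\eta(\{1\})=\sigma(\eta):=1/(1+e^{-\eta})$.

The following two conditions are in force throughout, for known constants $a_0\ge2$ and $\kappa\ge1$.

**Assumption 1.** *$\|\theta^\star\|_0\le s$, where $2\le s\le p$ is known, and $1/a_0\le\|\theta^\star\|_2\le a_0$.*

**Assumption 2.** *The unknown matrix $\Sigma$ has all its eigenvalues in $[1/\kappa,\kappa]$.*

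The minimax error $\mathcal R(n,p,s,k)$ is the infimum of those $\varrho$ for which some estimator has $\|\widehat\theta-\theta^\star\|_2\le\varrho$ with probability at least $0.9$, for all admissible $(\Sigma,\theta^\star,e^\star)$. We write

$$\delta=\sqrt{\frac{s\log(2p/s)}{n}},\qquad J=\Big[\frac1{2a_0\sqrt\kappa},\,2a_0\sqrt\kappa\Big].$$

Note that $\delta\ge n^{-1/2}$. Let $\|u\|_\Sigma^2=u^\top\Sigma u$. Let $\phi_\rho$ be the $N(0,\rho^2)$ density, extended to $\mathbb C$, and let $\mathcal Fh(\omega)=\int e^{i\omega x}h(x)dx$. Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $(\nu,a_0,\kappa)$. In running times, evaluating a function or a one-dimensional integral determined by the family counts as one step.

## 3 Reducing the problem to one dimension

Under a Gaussian design, least squares finds the direction of $\theta^\star$ whatever the link [Brillinger, 1982; Plan and Vershynin, 2016]. On clean data one can then rescale it [Erdogdu *et al.*, 2016]. We use the same first step, so that the work of later sections lies in finding the scale.

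Split the sample at random into disjoint folds $I_1,I_2,I_3$ of size $m=\lfloor n/3\rfloor$. Fix a nondecreasing $g_0:\mathbb R\to[0,1]$ that is not $\nu$-a.e. constant. Then $f_0(\eta)=\mathbb E_\eta g_0(Y)$ has $f_0'(\eta)=\mathrm{Cov}_\eta(g_0(Y),Y)>0$. With $\lambda_n=2C_1\delta/\sqrt s$ for a large constant $C_1$, compute

$$\widehat\beta\in\operatorname*{argmin}_\beta\ \frac1{2m}\sum_{i\in I_1}\big(g_0(y_i)-\langle\beta,x_i\rangle\big)^2+\lambda_n\|\beta\|_1,\qquad \widehat u=\frac{\widehat\beta}{\big(\frac1m\sum_{i\in I_2}\langle\widehat\beta,x_i\rangle^2\big)^{1/2}}. \tag{2}$$

Put $z_i=\langle\widehat u,x_i\rangle$. We will choose a scalar $\widehat r$ from $(z_i,y_i)_{i\in I_3}$ and let $\widehat\theta$ be the projection of $\widehat r\,\widehat u$ onto the ball of radius $a_0$. If $\widehat\beta=0$, we set $\widehat\theta=0$. The error is thus never more than $2a_0$.

**Lemma 1.** *Let $R=\|\theta^\star\|_\Sigma$ and $\gamma=\frac1m\sum_{i\in I_1}\mathbb Ef_0'(Rz+e_i^\star)$, with $z\sim N(0,1)$. If $\delta\le c$, then $\|\widehat\beta-\gamma\theta^\star\|_2\le C\delta$ with probability at least $0.98$, given the split.*

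*Proof.* By Gaussian integration by parts, the vector

$$\xi=\frac1m\sum_{i\in I_1}x_i\big(g_0(y_i)-\gamma\langle\theta^\star,x_i\rangle\big)$$

has mean zero, and $\gamma R\le\mathbb E|z|\le1$. Its summands are independent and have bounded subexponential norm in every direction. Bernstein's inequality and a $\frac12$-net give $|\langle\xi,u\rangle|\le C_1\delta$ for all $s$-sparse unit vectors $u$, with probability $0.99$. Sorting coordinates into blocks of size $s$ gives $|\langle\xi,\Delta\rangle|\le\frac{\lambda_n}2(\sqrt s\|\Delta\|_2+\|\Delta\|_1)$ for every $\Delta$. For $\Delta=\widehat\beta-\gamma\theta^\star$, optimality in (2) yields

$$\frac1{2m}\sum_{i\in I_1}\langle\Delta,x_i\rangle^2\le\langle\xi,\Delta\rangle+\lambda_n\big(2\sqrt s\|\Delta\|_2-\|\Delta\|_1\big)\le\frac{\lambda_n}2\big(5\sqrt s\|\Delta\|_2-\|\Delta\|_1\big).$$

So $\Delta$ lies in the cone $\|\Delta\|_1\le5\sqrt s\|\Delta\|_2$. The unit vectors of this cone have Gaussian width $O(\sqrt{s\log(2p/s)})$ [Plan and Vershynin, 2013]. By the escape theorem of Gordon [1988], with probability $0.99$ the left side is at least $c\|\Delta\|_2^2$ throughout the cone. Hence $\|\Delta\|_2\le C\lambda_n\sqrt s$. ∎

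**Lemma 2.** *Let $\mathcal C$ be a set of at least $\alpha n$ indices with $|e_i^\star|\le1$, and suppose $\delta\le c\alpha$. With probability at least $0.95$ over the split and the first two folds, $|\mathcal C\cap I_3|\ge\alpha m/2$, and there are $\rho\in J$ and $0\le v\le C\delta/\alpha\le1$ with the following properties.*

*(i) For every real $r$, $\ \|r\widehat u-\theta^\star\|_2\le C(|r-\rho|+\delta/\alpha)$.*

*(ii) Let $G=\frac1m\sum_{i\in I_3}N(e_i^\star,v^2)$. Let $\mathbb E_G$ refer to independent $z\sim N(0,1)$ and $t\sim G$, with $y\sim P_{\rho z+t}$. If $|H(y,z)|\le e^{T|z|}$, then, conditionally,*

$$\mathbb E\Big|\frac1m\sum_{i\in I_3}H(y_i,z_i)-\mathbb E_GH\Big|^2\le\frac{Ce^{CT^2}}n.$$

*Proof.* The hypothesis makes $\alpha n$ large. By Chebyshev's inequality, with probability $0.99$ every fold contains at least $\alpha m/2$ indices of $\mathcal C$. Since $f_0'$ is positive and continuous, this gives $\gamma\ge c\alpha$. Lemma 1 then gives

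$$\big\|\widehat\beta/\|\widehat\beta\|_\Sigma-\theta^\star/R\big\|_\Sigma\le C\delta/\alpha.$$

Put $V=\|\widehat u\|_\Sigma^2$. As $m/V\sim\chi^2_m$, we have $|V-1|\le C/\sqrt n$ with probability $0.99$. Write $\theta^\star=\rho\widehat u+\theta_\perp$ with $\widehat u^\top\Sigma\theta_\perp=0$, and set $v=\|\theta_\perp\|_\Sigma$. Then $v\le C\delta/\alpha$ and $\rho\in[R/2,2R]\subset J$, and (i) follows.

On the third fold, $z_i\sim N(0,V)$ is independent of $\langle\theta_\perp,x_i\rangle\sim N(0,v^2)$. The average in (ii) would therefore be unbiased if $V$ were $1$. The $\chi^2$ divergence of $N(0,V)$ from $N(0,1)$ is at most $C/n$, so Cauchy–Schwarz bounds the squared bias by $Ce^{CT^2}/n$. Independence gives the same bound for the variance. ∎

## 4 Gross errors with three or more outcomes

We must now estimate $\rho$ when $G$ is an unknown distribution. For a bounded complex function $g_j$, put

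$$f_j(\eta)=\mathbb E_\eta g_j(Y),\qquad \widehat M_j(\tau)=\frac1m\sum_{i\in I_3}g_j(y_i)e^{\tau z_i-\tau^2/2},\quad\tau\in\mathbb C.$$

The function $\widehat M_j$ estimates the entire function

$$M_j(\tau)=\mathbb E_G\big[g_j(y)e^{\tau z-\tau^2/2}\big]=\int(f_j*\phi_\rho)(\rho\tau+t)\,G(dt). \tag{3}$$

Suppose that one such $f_j$ is a translate of another by a known step $a$. Convolution with $G$ preserves this relation, and on the $\tau$ axis the step becomes $a/\rho$. Measuring it reveals $\rho$. Since (3) can be estimated at complex $\tau$, the step may be *complex*. The next definition writes the relation as a difference quotient, so as to include the limit $a=0$.

**Definition 1.** *A shift identity consists of bounded $g_1,g_2:\mathbb R\to\mathbb C$ and a number $a\in\mathbb C$ such that*

$$f_2(\eta)=\int_0^1f_1'(\eta+a\lambda)\,d\lambda\quad\text{for all real }\eta. \tag{4}$$

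*We require that $f_1'\in L^1(\mathbb R)$ and that $\mathcal Ff_1'$ not vanish identically on any neighborhood of $0$. If $a\ne0$, we require $f_1$ to be analytic and bounded on an open horizontal strip containing $0$ and $a$.*

Given a shift identity, define

$$\widehat D_r(\tau)=\int_0^{1/r}\widehat M_1'(\tau+a\lambda)\,d\lambda-\widehat M_2(\tau). \tag{5}$$

We also give a criterion for an arbitrary family with three support points. Choose cutoffs $c_1<c_2$ that strictly separate these points, and let $g_j=\mathbf 1\{y>c_j\}$. With $T_n=c\sqrt{\log n}$ for a small constant $c$, define

$$\widehat D_r(\tau)=\int_{-T_n}^{T_n}\Big[\widehat M_1(\tau-u/r)f_2'(u)-\widehat M_2(\tau-u/r)f_1'(u)\Big]du. \tag{6}$$

In either case, let $\widehat r$ minimize $\max_\tau|\widehat D_r(\tau)|$, where $r\in J$ and $\tau\in[0,1]$ range over grids of mesh $1/n$. This takes polynomial time.

Removing a mixing distribution through moment restrictions is in the spirit of functional differencing for panel data [Bonhomme, 2012]. Here each unit is observed only once.

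### 4.1 $\ell_2$ Error Bound

**Assumption 3.** *The measure $\nu$ has a density $\nu(y)$, with respect to Lebesgue measure on $\mathbb R$ or counting measure on $\mathbb Z$, that is within constant factors of a log-concave function. In the first case $A(\eta)\le C(1+|\eta|)^C$. In the second case the support consists of consecutive integers and $A(\eta)\le Ce^{C|\eta|}$.*

This covers the Gaussian, Poisson and binomial families and their truncations to intervals. It also covers every family on finitely many consecutive integers, and base densities $e^{-|y|^q}$ with $q>1$.

**Theorem 1.** *Every family that satisfies Assumption 3 and has at least three support points has a shift identity.*

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $\nu$ has at least three support points, and that at least $\alpha n$ of the shifts satisfy $|e_i^\star|\le1$. Let constants depend on $(\nu,a_0,\kappa,\alpha)$.*

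*(a) Under Assumption 3, the estimator based on (5) satisfies, with probability at least $0.9$,*

$$\|\widehat\theta-\theta^\star\|_2\le C\sqrt{\frac{s\log(2p/s)}n}.$$

*Moreover, $\mathcal R(n,p,s,k)\asymp\min\{1,\delta\}$ for all $0\le k\le(1-\alpha)n$.*

*(b) Without Assumption 3, the estimator based on (6) satisfies $\|\widehat\theta-\theta^\star\|_2\le C\big(\delta+e^{-c\sqrt{\log n}}\big)$ with probability at least $0.9$.*

The upper bounds allow *every* observation to be shifted. They therefore cover an unknown intercept and overdispersion together with gross errors, provided a fixed fraction of the total shifts stays bounded. For the Gaussian family, part (a) is essentially known [d'Orsi *et al.*, 2021].

For the most common families, one convex program and one division suffice.

**Corollary 1.** *For a family in the table below, compute $\widehat\beta$ from (2) and let $\widehat\gamma=\frac1m\sum_{i\in I_1}\widetilde g(y_i)$. Suppose that at least $\alpha n$ shifts satisfy $|e_i^\star|\le1$ and that $\delta\le c\alpha$. Then $\|\widehat\beta/\widehat\gamma-\theta^\star\|_2\le C\delta/\alpha$ with probability at least $0.9$. The constants do not depend on $\alpha$, and the lower bound on $\|\theta^\star\|_2$ is not needed.*

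| Family | $g_0(y)$ | $\widetilde g(y)$ |
|---|---|---|
| Gaussian, unit variance | $\sigma(y)$ | $\sigma'(y)$ |
| Poisson | $\mathbf 1\{y\ge1\}$ | $\mathbf 1\{y=1\}$ |
| Binomial, $N\ge2$ | $y/N$ | $y(N-y)/(N(N-1))$ |

*Proof.* In each row $\mathbb E_\eta\widetilde g(Y)=f_0'(\eta)$. So $\widehat\gamma$ has mean $\gamma$ and variance $O(1/n)$. As in Lemma 2, $\gamma\ge c\alpha$ with probability $0.99$. Now apply Lemma 1. None of these steps uses a lower bound on $R$. ∎

**Remarks.** For general families, the lower bound on $\|\theta^\star\|_2$ cannot be removed from Theorem 2(a). Take $Z=(1+e^\eta)(1+2e^\eta)$. The three response probabilities are affine functions of $\sigma(\eta)$ and $\sigma(\eta+\log2)$. These two functions, their derivatives and the constant function are linearly independent, and so remain independent on some five points.

Let $G$ give mass $3/4$ to zero and $1/20$ to each of these points. A small change in the five masses gives a law $G'$ that preserves the means of both functions and multiplies the means of both derivatives by $1-c$. Slope $r$ with shifts drawn from $G$, and slope $r/(1-c)$ with shifts drawn from $G'$, then give response probabilities that differ by $O(r^2z^2)$. Their $\chi^2$ divergence is $O(r^4)$. An error of order $n^{-1/4}$ is therefore unavoidable near $\theta^\star=0$ when $k\ge n/2$.

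### 4.2 Proof of Theorem 1

Write $\mathcal Lu(\eta)$ for the integral, or the sum, of $e^{\eta y}u(y)$. Call $f$ *estimable* if $f=\mathcal Lu/Z$ with $|u|\le C\nu$. Then $f(\eta)=\mathbb E_\eta g(Y)$ for the bounded function $g=u/\nu$. The constant $1$ is estimable, with numerator $Z$.

**Lemma 3.** *Suppose $|u|\le C\nu$ and $\mathcal Lu(\zeta)=0$. Then there is $\tilde u$ with $|\tilde u|\le C'\nu$ such that $\mathcal L\tilde u(\eta)$ equals $\mathcal Lu(\eta)/(\eta-\zeta)$ in the continuous case, and $\mathcal Lu(\eta)/(e^\eta-e^\zeta)$ in the integer case.*

*Proof.* In the two cases, respectively, put

$$\tilde u(y)=\int_y^\infty e^{\zeta(t-y)}u(t)\,dt=-\int_{-\infty}^ye^{\zeta(t-y)}u(t)\,dt,$$

$$\tilde u(y)=\sum_{t>y}e^{\zeta(t-y-1)}u(t)=-\sum_{t\le y}e^{\zeta(t-y-1)}u(t).$$

The two forms agree because $\mathcal Lu(\zeta)=0$.

Let $\mu$ be a log-concave function comparable to the integrable function $e^{t\operatorname{Re}\zeta}\nu(t)$. Fix $y_0$ inside the support. For $y\ge y_0$ in the support and $t\ge0$, log-concavity gives $\mu(y+t)/\mu(y)\le\mu(y_0+t)/\mu(y_0)$. The first form then gives $|\tilde u(y)|\le C'\nu(y)$. The second form does the same for $y\le y_0$. Outside the support, one of the two forms is zero.

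Fubini's theorem gives the formula for $\mathcal L\tilde u$ when $\operatorname{Re}\eta>\operatorname{Re}\zeta$. Both sides are entire, so it holds everywhere. ∎

The function $Z$ has no real zeros, and in the integer case it has period $2\pi i$. Count its zeros with multiplicity in $\{\operatorname{Im}\zeta>0\}$ in the continuous case, and in $\{0<\operatorname{Im}\zeta<2\pi\}$ in the integer case.

**Case 1: at least two zeros.** Take two of them, $\zeta_1$ and $\zeta_2$, which may coincide at a multiple zero. Put $a=\zeta_1-\zeta_2$. In the continuous case let

$$f_1(\eta)=\frac1{\eta-\zeta_1},\qquad f_2(\eta)=\frac{-1}{(\eta-\zeta_1)(\eta-\zeta_2)}.$$

These are estimable by one and two applications of Lemma 3, and direct computation gives (4). The half-plane $\operatorname{Im}\eta<\operatorname{Im}\zeta_1$ contains $0$ and $a$, and $f_1$ is bounded on its closed substrips. Also $\mathcal Ff_1'(\omega)=2\pi\omega e^{i\omega\zeta_1}\ne0$ for $\omega>0$.

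In the integer case let

$$f_1(\eta)=\frac1{e^\eta-e^{\zeta_1}},\qquad f_2(\eta)=-\Big(\int_0^1e^{-a\lambda}d\lambda\Big)\,f_1(\eta)\Big(1+\frac{e^{\zeta_2}}{e^\eta-e^{\zeta_2}}\Big).$$

Again both are estimable by Lemma 3. Identity (4) follows from $f_1(\eta+a)=e^{-a}/(e^\eta-e^{\zeta_2})$, or from differentiation if $a=0$. The pole-free strip $\operatorname{Im}\zeta_1-2\pi<\operatorname{Im}\eta<\operatorname{Im}\zeta_1$ contains $0$ and $a$, and $f_1$ is bounded on its closed substrips. Finally, $f_1'$ is integrable and $\mathcal Ff_1'(0)=e^{-\zeta_1}\ne0$.

In the remaining cases we take $a=0$. It suffices to find a positive $f_1$ such that $f_1$ and $f_2=f_1'$ are estimable and integrable. Indeed, $\mathcal Ff_1'(\omega)=-i\omega\mathcal Ff_1(\omega)$ is then nonzero for small $\omega\ne0$.

**Case 2: at most one zero, integer response.** With $w=e^\eta$, the function $Z$ is holomorphic in $w\in\mathbb C\setminus\{0\}$. Its zeros are closed under conjugation, so a single zero must be negative. Hence

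$$Z=w^lP(w)\,e^{Q(w)},$$

where $l\in\mathbb Z$, the polynomial $P$ has degree at most one and is positive on $(0,\infty)$, and $Q(w)=Q_+(w)+Q_-(1/w)$ with $Q_\pm$ entire. Since $|Z(\eta)|\le Z(\operatorname{Re}\eta)$, the growth condition bounds $\operatorname{Re}Q_\pm$ above by polynomials in the modulus of the argument. By the Borel–Carathéodory inequality, $Q_\pm$ are polynomials.

If the support were finite, $Z$ would be a Laurent polynomial with at most one nonzero root, and there would be at most two outcomes. *This is the only place where the binary family is excluded.* So the support is an infinite run of consecutive integers. Put

$$f_1=\frac{w^jP(w)}Z=w^{j-l}e^{-Q(w)},\qquad\text{so that}\qquad\frac{df_1}{d\eta}=\frac{w^jP(w)\big(j-l-wQ'(w)\big)}Z.$$

The exponents in both numerators lie within a fixed distance of $j$. Choose $j$ so that they all lie in the support and none is an endpoint. Then $f_1$ and $f_1'$ are finite combinations of probabilities $P_\eta(\{y\})$, each of which decays exponentially as $|\eta|\to\infty$. They are therefore estimable and integrable.

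**Case 3: at most one zero, continuous response.** Now $Z$ has finite order and at most two zeros in $\mathbb C$. Hadamard factorization gives $Z=Pe^Q$ with real polynomials $P$ and $Q$. We use the theorem of Marcinkiewicz [1939] in the following form: *an entire characteristic function of finite order with finitely many zeros has order at most two.* Thus $Q(\eta)=q_2\eta^2+q_1\eta+q_0$. The Riemann–Lebesgue lemma gives $Z(it)\to0$, so $q_2>0$.

It follows that $\nu$ is a polynomial times the $N(q_1,2q_2)$ density. Comparability with a log-concave function rules out real roots of that polynomial, so it is bounded below by a positive constant. Take $f_1(\eta)=e^{-q_2\eta^2/2}$. Both $f_1Z$ and $f_1'Z$ are Laplace transforms of polynomials times the narrower $N(q_1,q_2)$ density. Such functions are $O(\nu)$, so $f_1$ and $f_1'$ are estimable. ∎

### 4.3 Proof of Theorem 2

We first show that no admissible $G$ can make the criteria flat.

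**Lemma 4.** *Let $a\in\mathbb C$, and let $\lambda\mapsto h_\lambda$ be continuous from $(0,\infty)$ to $L^1(\mathbb R)$. For $\rho,r\in J$, let $q_{\rho,r}$ be the average of $h_\lambda*\phi_\rho(\cdot+a\lambda)$ over $\lambda$ between $1$ and $\rho/r$, taking $\lambda=1$ if $r=\rho$. Suppose that no $\mathcal Fq_{\rho,r}$ vanishes identically near $0$. Then for each $\alpha>0$ there is $c>0$ such that*

$$\max_{0\le\tau\le1}\Big|\int q_{\rho,r}(\rho\tau+t)\,G(dt)\Big|\ge c$$

*for all $\rho,r\in J$ and all probability measures $G$ with $G([-2,2])\ge\alpha/4$.*

*Proof.* Each $q_{\rho,r}$ is entire, bounded on horizontal strips, and integrable on $\mathbb R$. The map $(\rho,r)\mapsto q_{\rho,r}$ is continuous into $C_0(\mathbb R)$ with the supremum norm.

Suppose that the maximum tends to zero along a sequence $(\rho_l,r_l,G_l)$. Pass to a subsequence along which $(\rho_l,r_l)\to(\rho,r)$ and $G_l$ converges vaguely to a subprobability measure $G$. Then $G([-2,2])\ge\alpha/4$. The entire function $x\mapsto\int q_{\rho,r}(x+t)G(dt)$ vanishes on $[0,\rho]$, and hence everywhere. Its Fourier transform is $\mathcal Fq_{\rho,r}(\omega)\int e^{-i\omega t}G(dt)$. The second factor is nonzero near $\omega=0$, which contradicts the hypothesis. ∎

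We may assume that $\delta$ is below a small constant, since the error is at most $2a_0$. Work on the event of Lemma 2. As $v\le1$, we have $G([-2,2])\ge\alpha/4$. Apply Lemma 2(ii) on the circle $|\tau|=T+1$, followed by Cauchy's formula and Markov's inequality. For any given $T$, with probability $0.99$,

$$\max_{j=1,2}\ \sup_{|\tau|\le T}\Big(|\widehat M_j-M_j|+|\widehat M_j'-M_j'|\Big)\le\frac{Ce^{CT^2}}{\sqrt n}. \tag{7}$$

For each criterion we exhibit a population version of the form

$$D_r(\tau)=\Big(\frac\rho r-1\Big)\int q_{\rho,r}(\rho\tau+t)\,G(dt), \tag{8}$$

with $q_{\rho,r}$ as in Lemma 4. Given (8), we have $\max_\tau|D_r(\tau)|\asymp|r-\rho|$, and $D_r$ is uniformly Lipschitz in $\tau$. Comparing $\widehat r$ with the grid point nearest $\rho$ gives

$$|\widehat r-\rho|\le C\Big(\sup_{r\in J,\,0\le\tau\le1}|\widehat D_r(\tau)-D_r(\tau)|+\frac1n\Big). \tag{9}$$

*Upper bound in (a).* Let $D_r$ be (5) with $M_j$ in place of $\widehat M_j$. By (4) and a shift of contour within the strip,

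$$(f_2*\phi_\rho)(x)=\int_0^1(f_1'*\phi_\rho)(x+a\lambda)\,d\lambda.$$

Substituting this into (3) gives

$$D_r(\tau)=\int_1^{\rho/r}\!\!\int(f_1'*\phi_\rho)(\rho\tau+t+a\lambda)\,G(dt)\,d\lambda.$$

This is (8) with $h_\lambda=f_1'$. The transform $\mathcal Fq_{\rho,r}$ equals $\mathcal Ff_1'$ times a continuous function whose value at $0$ is $1$, so Lemma 4 applies. Using (7) with constant $T$ in (9) gives $|\widehat r-\rho|\le C/\sqrt n$. Lemma 2(i) completes the bound.

*Upper bound in (b).* The measure $\nu$ has mass at a positive distance on each side of $c_j$. So $f_j(\eta)\le Ce^{c\eta}$ for $\eta\le0$, and $1-f_j(\eta)\le Ce^{-c\eta}$ for $\eta\ge0$. Thus $f_j$ is the distribution function of a variable $U_j$ with exponential tails. Take $U_1,U_2$ independent. We have

$$\mathbb EU_2-\mathbb EU_1=\int P_\eta(c_1<Y\le c_2)\,d\eta>0.$$

Put $D_r(\tau)=\mathbb E[M_1(\tau-U_2/r)-M_2(\tau-U_1/r)]$. By (3),

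$$D_r(\tau)=\int(\Psi_{\rho/r}*\phi_\rho)(\rho\tau+t)\,G(dt),\qquad\Psi_\lambda(x)=\mathbb E\big[f_1(x-\lambda U_2)-f_2(x-\lambda U_1)\big].$$

Here $\Psi_1=0$, since both terms equal $\mathbb P(U_1+U_2\le x)$. Therefore $\Psi_{\rho/r}=\int_1^{\rho/r}h_\lambda\,d\lambda$, where

$$h_\lambda(x)=\mathbb E\big[U_1f_2'(x-\lambda U_1)-U_2f_1'(x-\lambda U_2)\big].$$

This function depends continuously on $\lambda$ in $L^1$, and its integral is the nonzero constant $\mathbb EU_1-\mathbb EU_2$. So (8) holds with $a=0$, and Lemma 4 applies.

Since $|M_j|\le1$ on $\mathbb R$, the truncation in (6) costs at most $Ce^{-cT_n}$. By (7) the sampling error is at most $Ce^{CT_n^2}/\sqrt n\le Cn^{-1/4}$. Now use (9) and Lemma 2(i).

*Lower bound in (a).* Take $e^\star=0$ and $\Sigma=I$. By convexity $A(\eta)\ge-C(1+|\eta|)$. So Assumption 3 gives $\log\mathbb E_\eta e^{\pm Y}\le Ce^{C|\eta|}$, and hence $A''(\eta)\le\mathbb E_\eta Y^2\le Ce^{C|\eta|}$. The Kullback–Leibler divergence per observation between admissible $\theta$ and $\theta'$ is therefore at most $C\|\theta-\theta'\|_2^2$.

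Consider the vectors $(1,\,c\min\{1,\delta\}u)$, where $u$ ranges over a constant-separation packing of the $(s-1)$-sparse unit vectors in $\mathbb R^{p-1}$. This packing can be chosen with log-cardinality at least $cs\log(2p/s)$. Fano's inequality, or a two-point test if the cardinality is bounded, gives $\mathcal R\ge c\min\{1,\delta\}$, as in Raskutti *et al.* [2011]. This argument also covers logistic regression. ∎

## 5 Gross errors with two outcomes

The logistic partition function has just one zero per period, so the construction above has no second zero to use. We rely instead on the shifts that are exactly zero. Define

$$S(r,t,\omega)=\mathbb E\big[\sigma(rz+t)\sin(\omega z)\big],\qquad\widehat S(\omega)=\frac1m\sum_{i\in I_3}y_i\sin(\omega z_i),$$

with $z\sim N(0,1)$. We will see that at high frequencies a shift can only *lower* $S$, while a larger slope raises it. Each frequency thus gives a lower confidence bound for $\rho$, and we keep the best one:

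$$\widehat r=\min\Big\{r\in J:\ \widehat S(\omega)\le S(r,0,\omega)+\frac{C_2\,\omega}{\sqrt n}\ \text{ for all }\omega\in[\omega_0,\log n]\Big\}. \tag{10}$$

Here $\omega_0$ and $C_2$ are large constants, and $\widehat r=\max J$ if the set is empty. Restricting $r$ and $\omega$ to grids of mesh $1/n$ gives a polynomial-time rule. Since $S$ is Lipschitz, this adds only $O(1/n)$ to the inequalities below.

### 5.1 $\ell_2$ Error Bound

**Theorem 3.** *Consider logistic regression under Assumptions 1 and 2. For $0\le k<n$, put $\alpha=1-k/n$ and $L=\log(2+k^2/n)$. With probability at least $0.9$, the estimator based on (10) satisfies*

$$\|\widehat\theta-\theta^\star\|_2\le C\Big(\frac\delta{\alpha^2}+\frac k{(n-k)L}\Big). \tag{11}$$

*Conversely,*

$$\mathcal R(n,p,s,k)\ge c\min\Big\{1,\ \delta+\frac k{(n-k)L}\Big\}. \tag{12}$$

*The constants depend only on $(a_0,\kappa)$.*

**Remarks.** The bounds match whenever $k/n$ is bounded away from one. They match for *all* $k$ if $\delta\le1/\log^2n$. To see this, note that $L\asymp\log n$ when $\alpha<1/2$. Then either $\alpha\le1/\log n$ and the minimax error is of constant order, or $\delta/\alpha^2\le1/(\alpha\log n)$.

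In that regime, logistic regression can be estimated consistently exactly when $n-k\gg n/\log n$. With two trials per observation in place of one, Corollary 1 needs only $n-k\gg\sqrt{ns\log(2p/s)}$.

A term of the form $k/(nL)$ also governs estimation of a Gaussian variance under sparse mean shifts [Comminges *et al.*, 2021; Kotekal and Gao, 2025]. From that literature, which goes back to Cai and Jin [2010], we take two ideas: reading a scale from high frequencies, and matching characteristic functions on an interval. Here the latent logistic variable is seen only through one comparison with a Gaussian covariate, and the outliers may form a majority.

### 5.2 Proof of the Upper Bound

**Lemma 5.** *For $r\in J$, put $b=\pi/r$ and*

$$d(t,\omega)=1-e^{-t^2/(2r^2)}\cos\big((\omega-b)t/r\big).$$

*There is a constant $\omega_0\ge\max\{1,\pi/\min J\}$ such that, for all $\omega\ge\omega_0$, $r\in J$ and $t\in\mathbb R$,*

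$$S(r,0,\omega)\ge ce^{-b\omega},\qquad\partial_r\log S(r,0,\omega)\ge c\,\omega,$$

$$0\le1-\frac{S(r,t,\omega)}{S(r,0,\omega)}\le(1+Ce^{-b\omega})\,d(t,\omega).$$

*Proof.* Write $S=\operatorname{Im}\int\sigma(rz+t)\phi_1(z)e^{i\omega z}dz$ and move the contour to $\operatorname{Im}z=2b$. It crosses one pole, at $z=ib-t/r$, where $\sigma(rz+t)$ has residue $1/r$. Since $\sigma$ has period $2\pi i$, we obtain

$$S(r,t,\omega)=K(r)e^{-b\omega}\Big[1-d(t,\omega)+e^{-b\omega}B(r,t,\omega)\Big],$$

where

$$K(r)=\frac{\sqrt{2\pi}}re^{b^2/2},\qquad B(r,t,\omega)=\frac1{K(r)}\operatorname{Im}\int\sigma(rx+t)\phi_1(x+2ib)e^{i\omega x}dx.$$

The functions $B$, $\partial_rB$ and $\partial_t^2B$ are uniformly bounded. Since $d(0,\omega)=0$ and $\partial_r(-b\omega)=\pi\omega/r^2$, the first two claims hold for large $\omega_0$.

The identity $\sigma(-x)=1-\sigma(x)$ shows that $S$, and hence $B$, is even in $t$. Therefore

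$$|B(r,t,\omega)-B(r,0,\omega)|\le C\min\{1,t^2\}\le C\big(1-e^{-t^2/(2r^2)}\big)\le C\,d(t,\omega).$$

It follows that $1-S(r,t,\omega)/S(r,0,\omega)=d(t,\omega)(1+O(e^{-b\omega}))$, which gives the last claim. ∎

Put $\epsilon=k/n$. We may assume that

$$\frac\delta{\alpha^2}+\frac\epsilon{\alpha L}\le c_*, \tag{13}$$

for a small constant $c_*$ chosen last, since otherwise (11) is trivial. Apply Lemma 2 with $\mathcal C=\{i:e_i^\star=0\}$. Let $\alpha'$ be the fraction of zero shifts in $I_3$, and let $\epsilon'=1-\alpha'$. Then $\alpha'\ge\alpha/2$ and $\epsilon'\le k/m\le4\epsilon$.

**Step 1: one frequency.** Let $S_G(\omega)=\int S(\rho,t,\omega)G(dt)$ and $E=\widehat S-S_G$. By Lemma 2(ii), both $E(\omega)$ and $E'(\omega)$ have second moment at most $C/n$. So does $\sup_{[j,j+1]}|E|$, which is at most $\int_j^{j+1}(|E|+|E'|)$. Chebyshev's inequality and a union bound over $j\ge1$ show that, with probability $0.99$,

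$$|E(\omega)|\le C_2\,\omega/\sqrt n\quad\text{for all }\omega\ge1.$$

Lemma 5 gives $S_G(\omega)\le S(\rho,0,\omega)$ for $\omega\ge\omega_0$. Hence $\rho$ is feasible in (10), and $\Delta:=\rho-\widehat r\ge0$. Feasibility of $\widehat r$ gives $S_G(\omega)\le S(\widehat r,0,\omega)+2C_2\omega/\sqrt n$.

Divide by $S(\rho,0,\omega)$ and use Lemma 5, with $b$ and $d$ now evaluated at $r=\rho$. For a constant $C_3\ge1$ and all $\omega\in[\omega_0,\log n]$,

$$1-e^{-c\Delta\omega}\le(1+Ce^{-b\omega})\int d(t,\omega)\,G(dt)+\frac{Ce^{C_3\omega}}{\sqrt n}. \tag{14}$$

**Step 2: averaging over frequencies.** Let $\Omega$ exceed a large constant, with $b+\Omega\le\log n$. Give $\xi=\omega-b$ the Fejér density $\frac2\Omega(1-\xi/\Omega)$ on $[0,\Omega]$. Under this density, $\cos(\xi x)$ has mean $2(1-\cos\Omega x)/(\Omega x)^2\ge0$. So $d(t,\omega)$ has mean at most $1$, *whatever the shift $t$*.

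For the clean component of $G$ we have $t\sim N(0,v^2)$, and we use $d(t,\omega)\le t^2(1+\xi^2)/(2\rho^2)$. Also $0\le d\le2$, and $e^{-b\omega}$ has mean at most $C/\Omega$. Integrating the right side of (14) over $\omega\ge\omega_0$ therefore gives at most

$$\epsilon'(1+C/\Omega)+C\alpha'v^2\Omega^2+Ce^{C_3\Omega}/\sqrt n.$$

The left side of (14) increases with $\omega$, and the omitted range $\omega<\omega_0$ has weight at most $C/\Omega$. The mean of $e^{-x\xi/\Omega}$ is $2(x-1+e^{-x})/x^2$, which is at most $1/(1+cx)$ for $x\ge0$. So the left side integrates to at least $(1-C/\Omega)X/(1+X)$, where $X=c\Delta\Omega$. Combining the two estimates,

$$\frac X{1+X}\le\epsilon'+C\Big(\frac{\epsilon'}\Omega+\alpha'v^2\Omega^2+\frac{e^{C_3\Omega}}{\sqrt n}\Big).$$

Suppose, for a large constant $C_4$ and a small constant $c_4$, that

$$\Omega\ge C_4/\alpha,\qquad v\Omega\le c_4,\qquad e^{C_3\Omega}\le c_4\alpha\sqrt n. \tag{15}$$

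Then the right side is at most $1-\alpha'/2$, so $1+X\le2/\alpha'$. It follows that

$$\Delta\le C\Big(\frac\epsilon{\alpha\Omega}+v+\frac{e^{C_3\Omega}}{\sqrt n}\Big). \tag{16}$$

**Step 3: choosing $\Omega$.** Let $\bar v=C\delta/\alpha$ be the bound on $v$ from Lemma 2, and take

$$\Omega=\min\Big\{\max\Big(\frac{C_4}\alpha,\frac L{4C_3}\Big),\ \frac{c_4}{\bar v}\Big\}.$$

By (13), $c_4/\bar v\ge C_4/\alpha$, so the first two conditions in (15) hold. If $\alpha<1/2$, then (13) gives $1/\alpha\le2c_*L$. In all cases, therefore, $\Omega\le2C_4+L/(4C_3)$, and

$$e^{C_3\Omega}\le Ce^{L/4}\le Cn^{1/4}.$$

Since $\delta\ge n^{-1/2}$, (13) also gives $\alpha\sqrt n\ge n^{1/4}/\sqrt{c_*}$ and $n\ge c_*^{-2}$. For small $c_*$, this verifies the last condition in (15) and the requirement $b+\Omega\le\log n$.

Finally, $1/\Omega\le C(1/L+\delta/\alpha)$, and

$$\frac{e^{L/4}}{\sqrt n}\le\frac{Ce^{L/2}}{L\sqrt n}\le C\Big(\frac1{\sqrt n}+\frac\epsilon L\Big).$$

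Substituting these into (16) and using Lemma 2(i) proves (11). ∎

### 5.3 Proof of the Lower Bound

The term $\delta$ was obtained in Section 4.3, so assume $k\ge1$. The random intercept of Wang and Louis [2003] turns one logistic slope into another, but it shifts every observation. We construct intercept laws that have this effect at low frequencies and keep a large atom at zero.

For a small constant $c_0$, put

$$h=c_0\min\Big\{1,\frac k{(n-k)L}\Big\},\qquad b_+=\pi,\qquad b_-=\pi+h,\qquad r_\pm=\pi/b_\pm.$$

Take $\Sigma=I$ and $\theta_\pm=(r_\pm,0,\dots,0)$. These vectors satisfy Assumption 1 and are at least $h/(2\pi)$ apart.

**Step 1: the shifts.** The distribution function $z\mapsto\sigma(\pi z/b)$ has characteristic function $\ell_b(\omega)=b\omega/\sinh(b\omega)$. Define

$$\psi(\omega)=\log\frac{\ell_{b_+}(\omega)}{\ell_{b_-}(\omega)}=\int_{b_+}^{b_-}\Big(\omega\coth(b\omega)-\frac1b\Big)db.$$

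The function $x\coth x$ is smooth, even and convex, with slope in $[0,1]$ for $x\ge0$. So $\psi$ is even and convex, $\psi(0)=0$, and $0\le\psi'\le h$ on $[0,\infty)$. Expand $\psi$ in a cosine series on $[-L,L]$. Two integrations by parts give

$$\psi(\omega)=\sum_{j\ge1}w_j\Big(1-\cos\frac{\pi j\omega}L\Big)\quad(|\omega|\le L),\qquad|w_j|\le\frac{4hL}{\pi^2j^2}.$$

Let $\psi_\pm$ be the same series with $w_j$ replaced by $\max(\pm w_j,0)$, now defined for all $\omega$. Since $\sum_j(1-\cos jx)/j^2\le\pi|x|/2$, we have $0\le\psi_\pm(\omega)\le2h|\omega|$.

Each $e^{-\psi_\pm}$ is the characteristic function of a symmetric compound Poisson variable $W_\pm$ on $(\pi/L)\mathbb Z$. By Fourier inversion,

$$\mathbb P(W_\pm=0)=\frac1L\int_0^Le^{-\psi_\pm(\omega)}d\omega\ge\frac{1-e^{-2hL}}{2hL}\ge\frac1{1+2hL}. \tag{17}$$

Under hypothesis $\pm$, use $\theta_\pm$ and draw the shifts as independent copies of $r_\pm W_\pm$, independently of the covariates.

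**Step 2: sparsity.** The number $N$ of nonzero shifts is binomial with parameters $(n,q)$. By (17), $q/(1-q)\le2hL\le2c_0k/(n-k)$. A direct computation gives $\mathbb E[N/(n-N+1)]\le q/(1-q)$. By Markov's inequality,

$$\mathbb P(N>k)\le\frac q{1-q}\cdot\frac{n-k}{k+1}\le2c_0.$$

**Step 3: indistinguishability.** Let $z$ be the first covariate. The success probability $F_\pm(z)=\mathbb E\sigma(r_\pm(z+W_\pm))$ is a distribution function with characteristic function $\ell_{b_\pm}e^{-\psi_\pm}$. The two characteristic functions agree on $[-L,L]$, because $\psi=\psi_+-\psi_-$ there. Everywhere, their difference has modulus

$$\ell_\pi(\omega)\big|e^{-\psi_+(\omega)}-e^{-\psi(\omega)-\psi_-(\omega)}\big|\le3h|\omega|\,\ell_\pi(\omega).$$

Fourier inversion therefore gives

$$\|F_+-F_-\|_\infty\le\frac{3h}\pi\int_L^\infty\ell_\pi(\omega)\,d\omega\le Che^{-L}.$$

By symmetry of $W_+$, we have $F_+(z)\ge\sigma(z)/2$ and $1-F_+(z)\ge\sigma(-z)/2$. So the divergence between the laws of one observation satisfies

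$$\chi^2=\mathbb E\,\frac{(F_+-F_-)^2}{F_+(1-F_+)}\le Ch^2e^{-2L}.$$

If $k\le n/2$, then $nh^2\le Cc_0^2k^2/n\le Cc_0^2e^L$. If $k>n/2$, then $nh^2\le c_0^2n\le4c_0^2e^L$. Thus $n\chi^2\le Cc_0^2$. For small $c_0$, the two laws of the full sample are within total variation distance $0.1$.

Suppose an estimator had error below $h/(4\pi)$ with probability $0.9$ for every admissible parameter and every fixed $k$-sparse shift vector. It would test the two hypotheses with total error at most $0.2+4c_0$. Every test has total error at least $0.9$, so no such estimator exists. This proves (12). ∎

## 6 Conclusion

With Gaussian covariates and a coefficient norm bounded above and below, fixed outliers in the parameter space need no bound on their size, and they may make up any fixed fraction of the sample below one. For log-concave families that meet our growth condition and have at least three outcomes, they do not change the minimax rate. For logistic regression they add a term of exact order $k/(n\log(2+k^2/n))$.

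Three questions remain open. We do not know whether the term $e^{-c\sqrt{\log n}}$ is needed for some family outside Assumption 3. Our logistic bounds may differ when $k/n\to1$ and $n<s\log(2p/s)\log^4n$. Finally, both the reduction to one dimension and the use of complex steps rely on the Gaussian design, and it would be useful to know which other designs show the same division.
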